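# When Can a Nonparametric Functional Autoregression Be Estimated? A Sharp Mixing Threshold and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Outline

1. Introduction
2. The Model
3. Assumptions and Notations
4. Consistency of the Kernel Estimator
5. Optimal Rates under Absolute Regularity
6. Bootstrap Approximation of the Predictive Law

## 1. Introduction

### Motivation

Zhu (2015) and Zhu and Politis (2017) study the kernel estimator in the functional autoregression $X_{t+1}=\Psi(X_t)+\mathcal E_{t+1}$ under strong mixing. Their rates involve the small ball probability of the stationary law. In an autoregression, that law is produced by the unknown operator $\Psi$. This leaves a basic question: **given the innovation law, the regularity of $\Psi$ and the mixing rate, how long a series is needed to estimate $\Psi$?**

### Previous related work

**Finite-dimensional autoregression.** Under suitable mixing, kernel estimators behave as they do for independent data (Robinson, 1983). The speed of mixing does not enter the rate.

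**Functional autoregression.**

- Masry (2005) and Delsol (2009) develop functional kernel theory under strong mixing. Krebs and Franke (2018) treat the autoregression bootstrap. All of them impose small ball conditions.
- Mas and Roche (2026) study minimax prediction for linear $\Psi$.
- Suzuki and Terada (2026) give conditions for geometric absolute regularity and obtain upper bounds for Urysohn operators.

**Regression with independent functional data.** Logarithmic rates and lower bounds appear in Mas (2012), Meister (2016) and Adcock, Maier and Parhi (2025). Liu (2026) considers a known Gaussian design with eigenvalues of order $j^{-2a}$. There the minimax squared error for bounded Lipschitz operators is of order $(\log n)^{-2a}$.

### Main results

Take Brownian innovations and a bounded operator that expands distances at rate at most $L>1$. The minimax squared error is then as follows.

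| Dependence assumption | Minimax squared error |
|---|---|
| $\alpha(k)\le\alpha_k$, with $\limsup L^{-k}\log(1/\alpha_k)<\infty$ | bounded away from $0$ |
| $\alpha(k)\le\alpha_k$, with $\limsup L^{-k}\log(1/\alpha_k)=\infty$ | tends to $0$ |
| $\beta(k)\le k^{-b}$ | $\asymp(\log\log n)^{-b}$ |
| $\beta(k)\le e^{-\gamma k}$, $\gamma\le2\log L$ | $(\log n)^{-\gamma/\log L+o(1)}$ |
| $\beta(k)\le e^{-\gamma k}$, $\gamma>2\log L$ | $\asymp(\log n)^{-2}$ |

Thus strong mixing guarantees a sufficient sample size only if it is *doubly exponentially* fast. Below the threshold, every estimator converges arbitrarily slowly on some fixed process. Above it, the kernel estimator is uniformly consistent.

Absolute regularity suffices at any speed, but its speed determines the optimal rate, with a phase transition at $\gamma=2\log L$. To our knowledge, both the threshold and the transition are new.

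## 2. The Model

### FAR(1)

Let $\mathbb H$ be a real Hilbert space with orthonormal basis $(e_j)_{j\ge1}$. A *model* is a strictly stationary solution of

$$X_{t+1}=\Psi(X_t)+\mathcal E_{t+1},\qquad t\in\mathbb Z,\tag{1}$$

where $\mathcal E_{t+1}$ is independent of $(X_s)_{s\le t}$. Let $\pi$ be the law of $X_0$. The risk of an estimator based on $X_0,\dots,X_n$ is

$$R_n(\hat\Psi)=E\int\|\hat\Psi(\chi)-\Psi(\chi)\|^2\,\pi(d\chi).$$

For a class $\mathcal M$ of models, put $R_n^*(\mathcal M)=\inf_{\hat\Psi}\sup_{\mathcal M}R_n(\hat\Psi)$.

### Kernel estimator

Let $\mathsf n(y)=y/\max(1,\|y\|)$ be the projection onto the unit ball. Define

$$\hat\Psi_h(\chi)=\mathsf n\left(\frac{\sum_{i=0}^{n-1}X_{i+1}K(\|X_i-\chi\|/h)}{\sum_{i=0}^{n-1}K(\|X_i-\chi\|/h)}\right),\qquad 0/0=0.$$

## 3. Assumptions and Notations

### Some notations

The small ball probability is $F_\chi(h)=P(\|X_0-\chi\|\le h)$. Let $P^k(x,\cdot)$ be the $k$-step transition law. Since the process is Markov, its strong mixing and absolute regularity coefficients are

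$$\alpha(k)=\sup_{A,B}|P(X_0\in A,X_k\in B)-\pi(A)\pi(B)|,\qquad \beta(k)=\int\|P^k(x,\cdot)-\pi\|_{TV}\,\pi(dx).$$

They satisfy $\alpha(k)\le\beta(k)$. Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters of the class considered.

### Assumptions

Fix $a>1/2$ and $L>1$.

**(A1)** $\mathcal E_t=\sum_j\sqrt{\lambda_j}\,\xi_{t,j}e_j$, where the $\xi_{t,j}$ are independent standard normal variables and $(\lambda_j)$ is a fixed sequence with $c_0j^{-2a}\le\lambda_j\le C_0j^{-2a}$.

**(A2)** $\sup_x\|\Psi(x)\|\le1$. For all $k\ge1$ and $v_1,\dots,v_k\in\mathbb H$, the map $(\Psi+v_k)\circ\dots\circ(\Psi+v_1)$ is $2L^k$-Lipschitz.

**(A3)** $K$ is measurable and $c_K1_{[0,1]}\le K\le1_{[0,1]}$ for some $c_K>0$.

Brownian motion and the Brownian bridge satisfy (A1) with $a=1$. Every $L$-Lipschitz map into the unit ball satisfies (A2).

For a nonincreasing sequence $\alpha_k>0$, let $\mathcal A(\alpha_k)$ be the class of models satisfying (A1), (A2) and $\alpha(k)\le\alpha_k$ for all $k\ge2$. Define $\mathcal B(\beta_k)$ in the same way using $\beta(k)$.

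### Results used

**(R1)** (Dehling and Philipp, 1982.) Let $U,V$ take values in the unit ball of a separable Hilbert space. Then $|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\,\alpha(\sigma(U),\sigma(V))$.

**(R2)** (Bradley, 2005.) Let $\rho$ denote maximal correlation, so that $\alpha\le\rho/4$. If the pairs $(U_i,V_i)$ are independent, then
$$\alpha\big((U_i)_i,(V_i)_i\big)\le\sum_i\alpha(U_i,V_i),\qquad\rho\big((U_i)_i,(V_i)_i\big)=\sup_i\rho(U_i,V_i).$$

**(R3)** (Kassabov, 2007, in terms of Kazhdan constants.) There is a universal $C$ such that every symmetric group has a generating set $S$ with $|S|\le C$ and the following property. In every unitary representation, $\max_g\|gv-v\|\le C\max_{s\in S}\|sv-v\|$ for all $v$.

## 4. Consistency of the Kernel Estimator

**Theorem 1.** *Assume (A1)–(A3). The following are equivalent.*

1. $\displaystyle\limsup_{k\to\infty}L^{-k/a}\log(1/\alpha_k)=\infty$.
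2. *For every $h>0$, $\ \sup_{\mathcal A(\alpha_k)}\pi\{\chi:F_\chi(h)<p\}\to0$ as $p\downarrow0$.*
3. *There are deterministic bandwidths $h_n$ with $\sup_{\mathcal A(\alpha_k)}R_n(\hat\Psi_{h_n})\to0$.*
4. $\liminf_nR_n^*(\mathcal A(\alpha_k))=0$.

**Corollary 1.** *Suppose condition 1 fails, as it does for every polynomial or geometric rate. Take any sequence of estimators $\hat\Psi_n$ and any positive sequence $\delta_n\to0$. Then some single model in $\mathcal A(\alpha_k)$, whose operator has relatively compact range, satisfies $\limsup_nR_n(\hat\Psi_n)/\delta_n=\infty$.*

### Three lemmas

Let $\xi=(\xi_r)_{r\ge1}$ be an independent standard normal sequence, and put $|\xi|_a^2=\sum_rr^{-2a}\xi_r^2$.

**Lemma 1.** *Given $X_0=x$, we can write $(X_k,\Psi(X_k))=G_{k,x}(\xi)$, where $G_{k,x}$ is $CL^k$-Lipschitz for $|\cdot|_a$.*

**Proof.** Change the innovations one at a time. By (A2) and Cauchy–Schwarz, the pair moves by at most
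$$C\sum_{t=1}^kL^{k-t}\|\mathcal E_t-\mathcal E_t'\|\le CL^k\Big(\sum_{t,j}L^{-t}j^{-2a}(\xi_{t,j}-\xi_{t,j}')^2\Big)^{1/2}.$$
At most $s^{-1/(2a)}\sum_tL^{-t/(2a)}$ of the weights $L^{-t}j^{-2a}$ are at least $s$. So the $r$-th largest weight is at most $Cr^{-2a}$. Relabel the variables in this order. ∎

The index set in the next lemma is that of Liu (2026), who proves the mean square bound corresponding to $\kappa=1$. We also need a bound that is useful on rare events.

**Lemma 2.** *For each integer $m\ge1$ there is a set $\Lambda_m$ of at most $e^{Cm}$ orthonormal Hermite polynomials in $\xi$ with the following property. Let $G$ be Hilbert-valued and $\ell$-Lipschitz for $|\cdot|_a$, and let $1\le\kappa\le m$. Then some combination $G^\circ$ of these polynomials, with vector coefficients, satisfies $E\|G^\circ\|^2\le E\|G\|^2$ and*
$$E\big(\|G-G^\circ\|-C\sqrt\kappa\,\ell m^{-a}\big)_+^2\le Ce^{-\kappa}\ell^2m^{-2a}.$$

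**Proof.** Take $\ell=1$. Put $w(u)=\min(u^{2a},u^{a-1/2})$ and $w_r=w(r/m)$. Let $\Lambda_m$ consist of the multi-indices $\nu$ with $\sum w_r\nu_r\le m$, and let $\Pi$ be the corresponding projection. Since $w$ is increasing,
$$\log|\Lambda_m|\le m-\sum_r\log(1-e^{-w_r})\le m-m\int_0^\infty\log(1-e^{-w(u)})\,du=Cm.$$

Put $t_r=\kappa w_r/m$. With $\xi'$ an independent copy of $\xi$, define
$$S_\kappa G(\xi)=E_{\xi'}\,G\big((e^{-t_r}\xi_r+\sqrt{1-e^{-2t_r}}\,\xi_r')_r\big).$$
By Mehler's formula, $S_\kappa$ multiplies the Hermite coefficient of index $\nu$ by $e^{-\sum t_r\nu_r}$. Outside $\Lambda_m$ this factor is at most $e^{-\kappa}$.

The Lipschitz condition gives
$$\|G-S_\kappa G\|^2\le\sum_rr^{-2a}t_r(\xi_r^2+2)=\kappa m^{-2a-1}Y,$$
where $Y=\sum_rv_r(\xi_r^2+2)$ and $v_r=\min(1,(r/m)^{-a-1/2})$. Since $\sum v_r\le Cm$, we have $EY\le Cm$ and $Ee^{Y/4}\le e^{Cm}$. Hence $E(Y-C'm)_+\le4e^{-m}$ for large $C'$, and
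$$E\big(\|G-S_\kappa G\|-\sqrt{C'\kappa}\,m^{-a}\big)_+^2\le4e^{-\kappa}m^{-2a}.$$

Take $G^\circ=\Pi S_\kappa G$. The remaining error satisfies
$$E\|S_\kappa G-G^\circ\|^2\le e^{-2\kappa}E\|G-\Pi G\|^2\le Ce^{-2\kappa}E\|G-S_1G\|^2\le Ce^{-2\kappa}m^{-2a}.\qquad∎$$

**Lemma 3.** *Let $\bar\alpha_n=n^{-1}(1+\sum_{k=1}^n\alpha(k))$. For all $h,p>0$,*
$$R_n(\hat\Psi_h)\le8L^2h^2+4\pi\{\chi:F_\chi(h)<p\}+C\bar\alpha_n/p^2.\tag{2}$$
*If $N$ sets of diameter at most $h$ cover $\pi$-mass at least $1-\delta$, then $\pi\{\chi:F_\chi(h)<p\}\le\delta+Np$.*

**Proof.** Fix $\chi$ with $F_\chi(h)\ge p$. Let $S$ count the indices $i<n$ with $\|X_i-\chi\|\le h$. Then $\operatorname{Var}S\le2n^2\bar\alpha_n$, so $P(S<np/2)\le8\bar\alpha_n/p^2$.

When $S\ge np/2$, the error is at most
$$2Lh+\frac2{c_Knp}\Big\|\sum_iK(\|X_i-\chi\|/h)\,\mathcal E_{i+1}\Big\|.$$
The sum is a martingale with second moment at most $Cn$. In every case the squared error is at most $4$. This proves (2).

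For the last claim, each point of a covering set of mass at least $p$ has $F_\chi(h)\ge p$. ∎

### Proof of Theorem 1: sufficiency

**1 ⇒ 2.** Let $Y=\Psi(X_k)$, $\Sigma=E[Y\otimes Y]$ and $\Sigma_x=E[Y\otimes Y\mid X_0=x]$. Apply (R1) in the space of Hilbert–Schmidt operators, with $V=Y\otimes Y$ and with $U$ the normalization of $\Sigma_{X_0}-\Sigma$. This gives
$$\int\|\Sigma_x-\Sigma\|_{HS}\,\pi(dx)\le10\alpha_k.$$

By Lemmas 1 and 2 with $\kappa=1$, for each $x$ there is an orthogonal projection $\Pi_x$ of rank at most $D=|\Lambda_m|$ such that
$$\operatorname{tr}(\Pi_x\Sigma_x)\ge\operatorname{tr}\Sigma_x-CL^{2k}m^{-2a}.$$
Let $s_D$ be the sum of the $D$ largest eigenvalues of $\Sigma$. For every $x$,
$$s_D\ge\operatorname{tr}(\Pi_x\Sigma)\ge\operatorname{tr}\Sigma_x-CL^{2k}m^{-2a}-\sqrt D\,\|\Sigma_x-\Sigma\|_{HS}.$$
Integrating over $x$ yields
$$\operatorname{tr}\Sigma-s_D\le CL^{2k}m^{-2a}+10e^{Cm}\alpha_k.\tag{3}$$

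Take $m=\lceil uL^{k/a}\rceil$. The first term on the right is at most $Cu^{-2a}$. For each fixed $u$, condition 1 makes the second term tend to zero along a subsequence of $k$.

Now add finitely many $e_j$ to account for the innovation. It follows that for each $\epsilon>0$ there is $D(\epsilon)$ such that every model has a subspace $V$ with $\dim V\le D(\epsilon)$ and $E\operatorname{dist}(X_0,V)^2\le\epsilon$.

Choose $\epsilon=\delta h^2/32$. With probability at least $1-\delta$, we have both $\operatorname{dist}(X_0,V)\le h/4$ and $\|X_0\|^2\le C/\delta$. This region is covered by $N(h,\delta)$ sets of diameter $h$, with $N(h,\delta)$ independent of the model. Lemma 3 gives condition 2.

**1 and 2 ⇒ 3 ⇒ 4.** Condition 1 implies $\alpha_k\to0$, so $\bar\alpha_n\to0$ uniformly. In (2), let $n\to\infty$ and then $p\downarrow0$. We obtain $\limsup_n\sup_{\mathcal A(\alpha_k)}R_n(\hat\Psi_h)\le8L^2h^2$ for each $h$. A diagonal choice of $h_n$ gives condition 3, and condition 4 follows.

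### Rotations driven by Gaussian noise

For the converse we build an operator that amplifies high frequencies of the noise. At each step it uses fresh noise to rotate the amplified vector, which hides the dependence. The next lemma supplies rotations that are both effective and Lipschitz.

**Lemma 4.** *There are universal constants $d,C$ with the following property. Let $M\ge1$, and let $N\ge\max(4,M\log(2M))$ be even. Then there is a map $U:\mathbb R^{dM}\to O(2N)$ such that*

- $\|U(\theta)-U(\theta')\|_{op}\le C|\theta-\theta'|$ *for all $\theta,\theta'$;*
- *if $z$ is uniform on the unit sphere and $\theta$ is an independent standard normal vector, then $\rho(z,U(\theta)z)\le e^{-M}$.*

Combining Kassabov's generators with phases is an idea used by Chen et al. (2024). Anshu et al. (2026) obtain dimension-free gaps for boundedly many generators of the special unitary group. Step 1 gives a direct proof of the gap needed here. Step 2 adds the Lipschitz bound.

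**Proof.** *Step 1: a constant gap.* Identify $\mathbb R^{2N}$ with $\mathbb C^N$. Write each generator in (R3), acting by permutation of the $N$ coordinates, as a product of two involutions. Add to these involutions the block diagonal matrix with blocks $\mathsf H=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$.

Each involution $\sigma$ equals $e^{i\pi P}$, where $P=(I-\sigma)/2$ is an orthogonal projection. Let $P_1,\dots,P_{d_0}$ list these projections, together with the projection on the first $N/2$ coordinates. Their number $d_0$ is bounded.

On $L^2$ of the sphere, define $\mathsf T_l\varphi=E\varphi(e^{i\xi P_l}\,\cdot)$ with $\xi\sim N(0,1)$. The circle $\{e^{i\theta P_l}\}$ acts with integer weights $\omega$, and $\mathsf T_l$ multiplies weight $\omega$ by $e^{-\omega^2/2}$.

Let $\varphi$ have mean zero and norm one, and suppose $\|\mathsf T_{d_0}\cdots\mathsf T_1\varphi\|^2\ge1-\epsilon^2$. Each factor lowers the squared norm by at most $\epsilon^2$. So the function it acts on is within $2\epsilon$ of the invariants of its circle, and is moved by at most $2\epsilon$. Therefore
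$$\|\varphi\circ g-\varphi\|\le C\epsilon\tag{4}$$
for every $g$ in each of the circles. Property (4) passes to products of bounded length. We extend it to three larger groups.

*Permutations.* This is (R3).

*Diagonal unitaries.* By conjugation, (4) holds for $\operatorname{diag}(e^{i\theta1_S})$ whenever $|S|=N/2$. Average over uniform $\theta\in[0,2\pi]$ and uniform $S$. On the torus weight $\omega\in\mathbb Z^N\setminus\{0\}$, this average acts by the factor $P(\sum_{i\in S}\omega_i=0)$.

This factor is at most $3/4$. It is zero if $\omega$ is constant. Otherwise, generate $S$ by choosing one point from each pair of a uniform perfect matching. Some value of $\omega$ occurs at most $N/2$ times, so with probability at least $1/2$ some pair carries two different values. Given all other choices, at most one choice in that pair makes the sum zero.

Thus $\varphi$ is within $C\epsilon$ of the torus invariants, and (4) holds on the torus.

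*The groups $U(2)^{N/2}$, for every perfect matching.* By Euler angles, each element of $U(2)$ has the form $D_1\mathsf HD_2\mathsf HD_3$ with diagonal unitaries $D_i$. So (4) holds on these groups as well.

Let $\mathsf A$ average over a uniform matching and a Haar element of its group. Then $\|\varphi-\mathsf A\varphi\|\le C\epsilon$. The operator $\mathsf A$ is an average of orthogonal projections, and it annihilates the orthogonal complement of the functions of $p=(|z_i|^2)_i$.

On functions of $p$, it replaces each matched pair $(p_i,p_j)$ by $(p_i+p_j)(u,1-u)$, with independent uniform variables $u$. Run two copies with the same matching and the same uniforms. Their difference $\Delta$ has coordinate sum zero, so after one step
$$E|\Delta'|^2=\tfrac23\,E\sum_{\text{pairs}}(\Delta_i+\Delta_j)^2=\tfrac23\Big(1-\frac1{N-1}\Big)|\Delta|^2.$$
Hence $\|\mathsf A^r\psi\|\le C_\psi(2/3)^{r/2}$ for every centered Lipschitz function $\psi$ of $p$. By the spectral theorem and density, $\mathsf A$ has norm at most $\sqrt{2/3}$ on centered functions. So $\epsilon\ge c$.

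Repeat the list of projections a bounded number of times, padding with zeros if necessary. This gives $g(\theta)=e^{i\theta_1P_1}\cdots e^{i\theta_dP_d}$, with $d$ universal, whose Gaussian average has norm at most $e^{-1}$ on centered functions.

*Step 2: composition.* For $V_1,\dots,V_M\in O(2N)$, set
$$U(\theta^1,\dots,\theta^M)=V_1g(\theta^1)\cdots V_Mg(\theta^M).$$
The correlation bound holds for every choice of the $V_i$. Choose them independently from Haar measure.

For fixed $\theta$ and a unit vector $t=(t^1,\dots,t^M)$,
$$(\partial_tU)U^{-1}=\sum_iO_iB_iO_i^{-1}.$$
Here the matrices $O_i=V_1g(\theta^1)\cdots g(\theta^{i-1})V_i$ are independent and Haar. The $B_i$ are deterministic and antisymmetric, with $\|B_i\|\le\sqrt d\,|t^i|$.

Fix unit vectors $u,v$. By antisymmetry, only the part of $u$ orthogonal to $v$ contributes to $\langle u,O_iB_iO_i^{-1}v\rangle$. Given $O_i^{-1}v$, this variable is a linear functional of a uniform point on a sphere in $\mathbb R^{2N-1}$. Its moment generating function at $s$ is therefore at most $\exp(s^2\|B_i\|^2/(2N))$. Consequently
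$$P\big(|\langle u,(\partial_tU)U^{-1}v\rangle|>r\big)\le2e^{-Nr^2/(2d)}.$$

Take $1/8$-nets for $u,v,t$, and a grid of mesh $(dM)^{-2}$ for $\theta\in[0,2\pi]^{dM}$. There are at most $e^{CN}$ combinations. For a large universal $r$, some choice of the $V_i$ thus gives $\|\partial_tU\|\le2r$ at every grid point, for every unit $t$.

All second partial derivatives of $U$ have norm at most one, so moving off the grid adds at most one to this bound. Finally, $U$ is $2\pi$-periodic in each variable. ∎

### Feed-forward operators

Our lower bounds use finitely many disjoint blocks of coordinates, called *input* and *storage* blocks. The operator takes values in the storage blocks. These are ordered so that each block of $\Psi(x)$ depends only on the inputs and on earlier storage blocks of $x$.

Equation (1) then has a unique stationary solution, and $X_t$ is a function of finitely many recent innovations. The input coordinates of $X_t$ are those of $\mathcal E_t$. We always standardize input coordinates by dividing by $\sqrt{\lambda_j}$. On the first $J$ coordinates, standardization is $CJ^a$-Lipschitz.

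Suppose $\Psi$ is $L$-Lipschitz in the storage coordinates and $\eta$-Lipschitz in the original input coordinates, with $\eta\le1$. After one step, two trajectories with the same innovations differ only in storage. Hence
$$(\Psi+v_k)\circ\dots\circ(\Psi+v_1)\ \text{ is }\ (L+\eta)L^{k-1}\text{-Lipschitz},\tag{5}$$
as (A2) requires.

The last storage block of $\Psi=\Psi_W$ will be $Wf(x)$, where $W$ is an unknown orthogonal matrix. No other block depends on $W$. The following reflection argument adapts the one used for regression by Liu (2026).

**Lemma 5.** *Let $\Gamma$ be a real random variable and $z$ a random unit vector, both functions of the innovations. Suppose $z$ is independent of $(\Gamma,f(X_{-1}))$, and*
$$\|E\,z\otimes z\|_{op}\le\frac1{4(n+2)},\qquad E|f(X_0)-\Gamma z|^2\le\frac{E\Gamma^2}{100}.$$
*For Haar distributed $W$, every estimator, randomized or not, has average risk at least $E\Gamma^2/2$ in the last block.*

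**Proof.** Realize the test point as $\chi=\tilde X_0$, where $\tilde X$ is driven by an independent copy of the innovations. Condition on all innovations and on any randomization. Put
$$V=\operatorname{span}\{f(X_{-1}),\dots,f(X_{n-1}),f(\tilde X_{-1})\}.$$
Replacing $W$ by $W(2\Pi_V-I)$ preserves Haar measure, the sample and $\chi$. It moves the target by $2\operatorname{dist}(f(\tilde X_0),V)$. So the average risk is at least $E\operatorname{dist}(f(\tilde X_0),V)^2$.

The copy $\tilde z$ is independent of $(\tilde\Gamma,V)$, and $\dim V\le n+2$. Hence $E\operatorname{dist}(\tilde\Gamma\tilde z,V)^2\ge\frac34E\Gamma^2$. The triangle inequality finishes the proof, since $(\sqrt{3/4}-1/10)^2>1/2$. ∎

### Proof of Theorem 1: necessity

**Proposition 1.** *Let $B\ge1$ and $0<\eta\le1$. There is $A>0$ such that, for every $n$, some feed-forward family $\Psi_W$ has the following properties.*

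- *It satisfies (5), $\|\Psi_W\|\le\eta$ and $|f|\le A$.*
- *$\alpha(k)\le\exp(-BL^{k/a})$ for all $k\ge2$ and all $W$.*
- *Every estimator has average risk at least $A^2/2$ in the last block.*

**Proof.** *Construction.* Let $T$ be large, and set
$$M_j=\lceil BL^{(j+1)/a}\rceil,\qquad N=2\lceil L^{T/(a-1/2)}\rceil,$$
$$A_j=AL^{-j}(2-2^{-j}),\qquad r_j=A_{j-1}/L<A_j.$$
As $T\to\infty$, we have $N/(M_T\log(2M_T))\to\infty$. So Lemma 4 provides maps $U_j$ for the pairs $(M_j,N)$, $1\le j\le T$.

The input blocks are $\theta_j\in\mathbb R^{dM_j}$, $1\le j\le T$, followed by $\zeta\in\mathbb R^{2N}$. They occupy the first coordinates in this order. Thus $\theta_j$ lies among the first $CM_j$ coordinates, and $\zeta$ among the first $3N$.

The storage blocks are $y_T,\dots,y_0\in\mathbb R^{2N}$; their positions are chosen below. The blocks of $\Psi_W(x)$ are
$$\begin{aligned}
y_T&:\quad A_T\,\mathsf n(\zeta/\sqrt N),\\
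y_{j-1}&:\quad A_{j-1}U_j(\theta_j)\,\mathsf n(y_j/r_j),\qquad2\le j\le T,\\
y_0&:\quad Wf(x),\qquad f(x)=A\,U_1(\theta_1)\,\mathsf n(y_1/r_1).
\end{aligned}$$

Different output blocks depend on disjoint blocks of $x$. The Lipschitz constant in storage is $A_{j-1}/r_j=L$. In the inputs it is at most
$$C\max\big(\max_jA_{j-1}M_j^a,\ A_TN^{a-1/2}\big)\le CA.$$
Also $\|\Psi_W\|\le CA$. Fix $A$ with $CA\le\eta$. This choice does not depend on $T$.

*An idealized process.* Replace the innovation in each storage block by an isotropic centered Gaussian vector, and replace $\mathsf n(y)$ by $y/|y|$.

For $J<i\le2J$, the numbers $\log\lambda_i$ lie in an interval of bounded length. By the pigeonhole principle, $2N$ of them lie within $O(N/J)$ of one another. By placing the storage blocks far enough out, we can therefore make their innovations arbitrarily small, and arbitrarily close to isotropic in total variation.

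Replacing $\mathsf n$ changes nothing as long as $|\zeta|^2\ge N$ and the innovation in each $y_j$, $j\ge1$, has norm at most $A_j-r_j$. Moreover $P(|\zeta|^2<N)\le e^{-cN}$.

For $k\le T+1$, the pair $(X_0,X_k)$ involves at most $2T+3$ innovations. We may thus arrange that its law is within $CTe^{-cN}$ of the idealized law in total variation.

*Mixing.* For $k>T+1$ we have $\alpha(k)=0$. Let $2\le k\le T+1$, and consider the idealized process. For each time $s$, form the chain
$$Z_{T+1}=\zeta(s),\qquad Z_j=(y_j,\theta_j)(s+T+1-j)\quad(1\le j\le T),\qquad Z_0=y_0(s+T+1).$$
Different chains use disjoint sets of innovation coordinates. The coordinates outside the blocks are independent of the chains and over time.

If a chain meets both $X_0$ and $X_k$, it does so in $Z_{j+k}$ and $Z_j$ for some $j\ge0$. Put $i=j+k-1$ and $z=y_i/|y_i|$. Then $j<i\le T$. The vector $z$ is uniform on the sphere, by rotation invariance. The block $\theta_i$ is independent of $(Z_{j+k},z)$, and
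$$Z_{j+k}\ \longrightarrow\ z\ \longrightarrow\ U_i(\theta_i)z\ \longrightarrow\ Z_j$$
is a Markov chain. Lemma 4 gives $\rho(Z_{j+k},Z_j)\le e^{-M_i}\le e^{-M_{k-1}}$.

By (R2), the actual process satisfies
$$\alpha(k)\le\tfrac14e^{-M_{k-1}}+CTe^{-cN}\le e^{-M_{k-1}}\le\exp(-BL^{k/a})$$
for large $T$, because $M_T=o(N)$.

*Risk.* In the actual process, $f(X_0)$ and $f(X_{-1})$ belong to different chains, so they are independent. The law of $f(X_0)$ is within $CTe^{-cN}$ of the uniform law on the sphere of radius $A$ in $\mathbb R^{2N}$. For $T$ large enough in terms of $n$, Lemma 5 applies with $\Gamma=A$ and $z=f(X_0)/|f(X_0)|$. ∎

Suppose condition 1 fails. Then $\alpha_k\ge\alpha_k':=\exp(-BL^{k/a})$ for some $B\ge1$ and all $k\ge2$. By Proposition 1, $R_n^*(\mathcal A(\alpha_k'))\ge A^2/2$ for every $n$. So conditions 3 and 4 fail.

Condition 2 fails too. Otherwise (2) would make the kernel estimator uniformly consistent on $\mathcal A(\alpha'_k)$. This completes the proof of Theorem 1. ∎

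**Remark.** Replace (A2) by the requirement that $\Psi$ be $L$-Lipschitz and bounded by one, and take $\alpha_k=\exp(-\vartheta^k)$ with $\vartheta>1$. Uniform consistency is possible for $\vartheta>L^{1/a}$ and impossible for $\vartheta<L^{1/a}$. For the second claim, use Proposition 1 with $L-\eta$ in place of $L$ and $\eta$ small.

### Proof of Corollary 1

Take $B$ as above. Split $\mathbb H$ into the subspaces $\mathbb H_i$ spanned by $e_{2^{i-1}(2j-1)}$, $j\ge1$. Each satisfies (A1), with its own constants.

On $\mathbb H_i$, apply Proposition 1 with $B+i$ and $\eta=2^{-i}$, obtaining a constant $A_{(i)}$. Use the family corresponding to a sample size $n_i>n_{i-1}$ with $\delta_{n_i}\le A_{(i)}^2/i$.

The direct sum of these operators satisfies (A2) and has relatively compact range. By (R2),
$$\alpha(k)\le\sum_i\exp\big(-(B+i)L^{k/a}\big)\le\alpha_k.$$

Choose the matrices $W_i$ independently. Project the component of $\hat\Psi_{n_i}$ in the last block of $\mathbb H_i$ onto the ball of radius $A_{(i)}$. Let $Q_i$ be its risk divided by $A_{(i)}^2$.

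Then $0\le Q_i\le4$. Also $EQ_i\ge1/2$, since the other summands act as independent randomization. The reverse Fatou lemma gives a sequence $(W_i)$ with $Q_i\ge1/4$ infinitely often. For these $i$, we have $R_{n_i}(\hat\Psi_{n_i})\ge i\,\delta_{n_i}/4$. ∎

## 5. Optimal Rates under Absolute Regularity

**Theorem 2.** *Assume (A1)–(A3). If $\beta_k\to0$, the kernel estimator is uniformly consistent on $\mathcal B(\beta_k)$ for suitable deterministic bandwidths. For every $b>0$,*
$$R_n^*(\mathcal B(k^{-b}))\asymp(\log\log n)^{-b},$$
*and the kernel estimator with $h_n=\exp(-\sqrt{\log\log n})$ attains this rate.*

**Theorem 3.** *Assume (A1) and (A2). If $\gamma>2\log L$, then*
$$R_n^*(\mathcal B(e^{-\gamma k}))\asymp(\log n)^{-2a}.$$
*If $0<\gamma\le2\log L$, then for large $n$*
$$c\,(\log n)^{-a\gamma/\log L}\le R_n^*(\mathcal B(e^{-\gamma k}))\le C\,(\log n)^{-a\gamma/\log L}(\log\log n)^2.$$

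### Proof of the lower bounds

Here the amplification is switched on only rarely.

**Proposition 2.** *Let $n$ be large and $M=\lceil4\log n\rceil$. Let $k,q\ge1$ be integers with $L^k\le M^a$ and $q\le M$, and let $1/n\le p\le1/(4q)$. There is a family of models satisfying (A1) and (A2) with*
$$\beta(i)\le6p\,(q+k+2-i)_+\qquad(i\ge1)$$
*and with minimax risk at least $c\,qp\,L^{2k}M^{-2a}$.*

**Proof.** *Construction.* The inputs are the first coordinate $\zeta\in\mathbb R$ and the next $M$ coordinates $\theta$. As in Liu (2026), use the map
$$\phi(\theta)=\bigotimes_{j=1}^M(\cos\theta_j,\sin\theta_j)\in\mathbb R^{2^M}.$$
It has unit norm and orthonormal partial derivatives, so it is $1$-Lipschitz. For standard normal $\theta$,
$$\|E\,\phi\otimes\phi\|_{op}=\big((1+e^{-2})/2\big)^M\le n^{-2}.$$

Let $t_p$ be the upper $p$-quantile of $N(0,1)$. Let $g$ equal $0$ below $t_{2p}$, equal $1$ above $t_p$, and be linear in between. The normal hazard rate at $t\ge0$ is at most $1+t$. So $g$ has slope at most $2(1+t_{2p})\le CM^a$.

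For $\tau,r>0$, define the $1$-Lipschitz map
$$\mathsf s_r(y)=\min\{(|y|-\tau)_+,r\}\,y/|y|,\qquad\mathsf s_r(0)=0.$$
Put $\epsilon=c'M^{-a}$ and $c_L=\min(1,\sqrt{L^2-1})$. The storage blocks are $y_1,\dots,y_q\in\mathbb R$ and $u_1,\dots,u_{k+1}\in\mathbb R^{2^M}$. The blocks of $\Psi_W(x)$ are
$$\begin{aligned}
y_1&:\ \epsilon g(\zeta),&\qquad y_{j+1}&:\ \mathsf s_\epsilon(y_j)\quad(j<q),\\
u_1&:\ c_L\max_j|\mathsf s_\epsilon(y_j)|\,\phi(\theta),&u_{j+1}&:\ L\,\mathsf s_{\epsilon L^{j-1}}(u_j)\quad(j<k),\\
u_{k+1}&:\ Wf(x),&f(x)&=\mathsf s_{\epsilon L^{k-1}}(u_k).
\end{aligned}$$

The Lipschitz constant in storage is at most $L$. The Lipschitz constant in the inputs and the supremum norm are both at most $Cc'$. For small $c'$, (5) gives (A2).

*Mixing.* Given $\tau$, place the storage so far out that its innovation has norm above $\tau$ with probability at most $p$. Then $P(\Psi(\mathcal E_0)\ne0)\le3p$. Note also that $\Psi(0)=0$.

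Put $T=q+k+1$. The value of $X_i$ is unchanged if the recursion is restarted from $0$ at time $i-T-1$. Suppose $\Psi(\mathcal E_s)=0$ for all $i-T\le s\le0$. Then $X_i$ equals the value obtained by starting from $0$ at time $0$, and that value is independent of $X_0$. Hence $\beta(i)\le2\cdot3p\,(T+1-i)_+$.

*Risk.* As $\tau$ and the storage variances tend to zero, $f(X_0)$ approaches $\Gamma z$ in $L^2$, where
$$z=\phi(\theta(-k)),\qquad\Gamma=c_L\epsilon L^{k-1}\max_{1\le j\le q}g(\zeta(-k-j)).$$
Neither $\Gamma$ nor $f(X_{-1})$ involves $\theta(-k)$. The maximum equals one with probability at least $qp/2$. Lemma 5 completes the proof. ∎

Let $k_*=\lfloor a\log M/\log L\rfloor$. For a sufficiently small constant $c$, Proposition 2 gives the following.

| Parameters | Class containing the family | Lower bound, up to a constant |
|---|---|---|
| $k=q=k_*$, $p=ck_*^{-b-1}$ | $\mathcal B(k^{-b})$ | $(\log\log n)^{-b}$ |
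| $k=k_*$, $q=1$, $p=ce^{-\gamma k_*}$ | $\mathcal B(e^{-\gamma k})$ | $(\log n)^{-a\gamma/\log L}$ |
| $k=q=1$, $p=c$ | $\mathcal B(e^{-\gamma k})$ | $(\log n)^{-2a}$ |

The second row uses $\sup_{j\ge0}je^{-\gamma j}<\infty$. This proves all the lower bounds.

### Proof of Theorem 2: upper bounds

Fix $k\ge2$ and $h\le1/2$. There is a point $x_k$ with $\|P^k(x_k,\cdot)-\pi\|_{TV}\le\beta_k$. Put $\epsilon=h/(CL^k)$, with the constant of Lemma 1.

Choose $J\le C\epsilon^{-3/(2a-1)}$ with $\sum_{r>J}r^{-2a}\le\epsilon^3/32$. By Markov's inequality, with probability at least $1-\epsilon$,
$$\sum_{r>J}r^{-2a}\xi_r^2\le\epsilon^2/16\qquad\text{and}\qquad|\xi|_a^2\le C/\epsilon.$$
This region is covered by $(C\epsilon^{-3/2})^J\le\exp(\epsilon^{-C})$ sets of $|\cdot|_a$-diameter $\epsilon$. By Lemma 1, the corresponding sets of values of $X_k$ have diameter at most $h$. They cover $\pi$-mass at least $1-\epsilon-\beta_k$.

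Lemma 3 with $p=\bar\alpha_n^{1/3}$ now gives
$$R_n(\hat\Psi_h)\le C(h+\beta_k)+C\exp\big((CL^k/h)^C\big)\,\bar\alpha_n^{1/3}.$$
If $\beta_k\to0$, let $k\to\infty$ and $h\to0$ slowly enough to obtain uniform consistency.

If $\beta_k=k^{-b}$, then $\bar\alpha_n\le Cn^{-\min(b,1)/2}$. Take $h=h_n$ and $k=\lfloor c\log\log n\rfloor$ with $c$ small. The last term is then polynomially small in $n$, and $h_n=o((\log\log n)^{-b})$. ∎

### Proof of Theorem 3: upper bounds

The design law $\pi$ is unknown and the innovations are unobserved, so Hermite coefficients cannot be estimated directly. We use them instead to build a finite list of candidate operators.

Take $m=\lfloor c\log n\rfloor$, with $c$ so small that $|\Lambda_m|\le n^{1/20}$. Put
$$\bar k=\Big\lceil\frac{a\log m}{\log L}\Big\rceil,\qquad\epsilon_k=L^km^{-a},\qquad D=\lceil n^{1/10}\rceil,$$
$$\varrho_n=e^{-\gamma\bar k}+\sum_{k=1}^{\bar k}ke^{-\gamma k}\epsilon_k^2.$$
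If $L^2<e^\gamma$, then $\varrho_n\le Cm^{-2a}$. Otherwise $\varrho_n\le C\bar k^2m^{-a\gamma/\log L}$. It therefore suffices to attain risk $C\varrho_n$. Negative powers of $n$ are negligible in comparison.

**Step 1: decomposing the stationary law.** Choose $x_k$ such that $\mu_k=P^k(x_k,\cdot)$ is within $\beta(k)$ of $\pi$ in total variation. Define positive measures $\pi_k$ by
$$\pi_1+\dots+\pi_k=\pi\wedge(\mu_1\vee\dots\vee\mu_k).$$
Then $\pi_k\le\mu_k$ and $\pi_k(\mathbb H)\le Ce^{-\gamma k}$. The mass left after $\bar k$ steps is at most $Ce^{-\gamma\bar k}$.

Call nonnegative random variables $(\Delta_k)_{k\le\bar k}$ *small* if
$$E(\Delta_k-C\sqrt k\,\epsilon_k)_+^2\le Ce^{-\gamma k}\epsilon_k^2\qquad\text{for all }k\le\bar k.\tag{6}$$
Sums and constant multiples of small families are small, with a larger constant.

Let $Z_k\sim\mu_k$ and $u:\mathbb H\to[0,2]$. Integrate $u^2\le2C^2k\epsilon_k^2+2(u-C\sqrt k\,\epsilon_k)_+^2$ against $\pi_k$ and sum over $k$. This shows that
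$$(u(Z_k))_k\ \text{small}\quad\Longrightarrow\quad\int u^2\,d\pi\le C\varrho_n.\tag{7}$$

By Lemma 1, write $G_k(\xi)=(Z_k,\Psi(Z_k))$. Lemma 2 with $\kappa=1+\gamma k$ gives polynomials $G_k^\circ$ such that $E\|G_k^\circ\|^2\le C$ and $(\|G_k-G_k^\circ\|)_k$ is small.

The two components of all their coefficients span a space $V_0\subset\mathbb H$ of dimension at most $2\bar k|\Lambda_m|\le D$. By (7),
$$\int\operatorname{dist}(\Psi(x),V_0)^2\,\pi(dx)\le C\varrho_n.\tag{8}$$

**Step 2: estimating a subspace.** Put $q=\lfloor\sqrt n\rfloor$ and $s=\lfloor q/2\rfloor$. The pairs $(X_{iq},X_{iq+1})$, $0\le i<2s$, are within $2s\beta(q-1)$ of an independent sample in total variation. Our estimator will be bounded by one, so we may treat these pairs as independent.

Let $V$ be spanned by the top $2D$ eigenvectors of the empirical second moment operator of the first $s$ regressors. That operator has expected Hilbert–Schmidt error at most $Cs^{-1/2}$. Compare $V$ with $V_0+\operatorname{span}(e_1,\dots,e_D)$ and use (8):
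$$E\int\operatorname{dist}(x,V)^2\,\pi(dx)\le C\varrho_n+CD^{1-2a}+C\sqrt{D/s}\le C\varrho_n.\tag{9}$$
The same bound holds for $\operatorname{dist}(\Psi(x),V)^2$. Indeed, $X_1$ is $\Psi(X_0)$ plus an independent centered term.

**Step 3: a finite list of operators.** Fix $V'\supset V$ of dimension $3D$. Consider collections $(\psi,(Z_k,G_k^\circ)_{k\le\bar k})$. Call such a collection *admissible* if, with the constants of Step 1:

- $\psi$ is a $2L$-Lipschitz map from $\mathbb H$ into its unit ball;
- each $Z_k$ is an $\mathbb H$-valued measurable function of $\xi$;
- each $G_k^\circ$ is a combination of $\Lambda_m$ with coefficients in $V'\oplus V'$, and $E\|G_k^\circ\|^2\le C$;
- the family $\|(Z_k,\psi(Z_k))-G_k^\circ\|$ satisfies (6).

The coefficient arrays lie in a Euclidean ball of radius $C\sqrt{\bar k}$ and dimension at most $3D^2$. Choose admissible collections whose arrays form a maximal $1/n$-separated set. Let $\mathcal F$ be the set of their maps $\psi$. Then
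$$\log|\mathcal F|\le CD^2\log n.$$
The list can be fixed once for coordinate subspaces and then transported by a unitary map. Thus it depends measurably on the data.

We claim that $\mathcal F$ contains a good approximation to $\Psi$. Take a unitary map $O$ that fixes $V$ pointwise and sends $V+V_0$ into $V'$. Applying $O$ to the objects of Step 1 gives an admissible collection with map $O\Psi O^{-1}$.

Let $(\tilde\psi,(\tilde Z_k,\tilde G_k^\circ)_k)$ be a chosen collection whose array is within $1/n$ of this one. The triangle inequality shows that
$$\Delta_k=\big\|(OZ_k,O\Psi(Z_k))-(\tilde Z_k,\tilde\psi(\tilde Z_k))\big\|$$
is a small family. Put $u(x)=\|O\Psi(x)-\tilde\psi(Ox)\|$. Since $\tilde\psi$ is $2L$-Lipschitz, $u(Z_k)\le(1+2L)\Delta_k$. Hence $\int u^2d\pi\le C\varrho_n$ by (7).

Because $O$ fixes $V$ pointwise,
$$\|\Psi(x)-\tilde\psi(x)\|\le u(x)+2\operatorname{dist}(\Psi(x),V)+4L\operatorname{dist}(x,V).$$
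With (9), this gives
$$E\min_{\psi\in\mathcal F}\int\|\psi-\Psi\|^2d\pi\le C\varrho_n.$$

**Step 4: selection.** Choose $\hat\Psi\in\mathcal F$ by least squares on the remaining $s$ pairs. The variables $\|\psi(X_0)\|^2-2\langle\psi(X_0),X_1\rangle$ are sub-Gaussian, uniformly in $\psi$. Their means equal $\int\|\psi-\Psi\|^2d\pi$ up to a common constant.

By the sub-Gaussian maximal inequality, selection adds at most
$$C\sqrt{\log(2|\mathcal F|)/s}\le Cn^{-3/20}\sqrt{\log n}$$
to the risk. Hence $R_n(\hat\Psi)\le C\varrho_n$. ∎

**Remark (local averaging is suboptimal for large $\gamma$).** Consider any estimator with values in the convex hull of $0,X_0,\dots,X_n$. This includes nonnegative kernels with any semi-metric and any data-driven bandwidth.

Let $\zeta$ be the first $M=\lceil64\log n\rceil$ standardized coordinates, and put $A=cM^{1/2-a}$. Let $\Psi(x)=A\,\mathsf n(2\zeta/\sqrt M)$, placed in a remote storage block. This model satisfies (A2), and $\beta(k)=0$ for $k\ge2$.

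With probability tending to one, the storage block of every $X_i$ has norm at most $2A$, and $\Psi(\chi)=Az$ for a uniform unit vector $z$ independent of the sample. Given such a sample, $P(\max_i\langle X_i,z\rangle>A/2)\le(n+1)e^{-M/32}\to0$.

The risk is therefore at least $c(\log n)^{1-2a}$. This exceeds the minimax order whenever $a\gamma/\log L>2a-1$.

## 6. Bootstrap Approximation of the Predictive Law

Bootstrap prediction approximates the law $Q_\chi$ of $X_1$ given $X_0=\chi$, typically by the law of $\hat\Psi(\chi)+\mathcal E^*$. Measure the error of an approximation $\hat Q_\chi$ by
$$E\int d_2(\hat Q_\chi,Q_\chi)^2\,\pi(d\chi),$$
where $d_2$ is the Mallows distance on $\mathbb H$.

**Corollary 2.** *On each class above, the minimax value of this error equals $R_n^*$. In particular, if condition 1 of Theorem 1 fails, no resampling scheme approximates the predictive law uniformly over $\mathcal A(\alpha_k)$.*

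**Proof.** The Mallows distance is at least the distance between the means, and the mean of $\hat Q_\chi$ is an estimator of $\Psi(\chi)$. Conversely, drawing $\mathcal E^*$ from the innovation law gives $d_2(\hat Q_\chi,Q_\chi)=\|\hat\Psi(\chi)-\Psi(\chi)\|$. ∎

**Remark (scope).** The componentwise bootstrap theorem of Zhu and Politis concerns a fixed process under bandwidth and small ball conditions. Our results do not contradict it. They determine when mixing controls the small ball probabilities uniformly.

We have not treated non-Gaussian innovations or $L\le1$. The factor $(\log\log n)^2$ in Theorem 3 remains a gap. The estimator in that theorem uses the class parameters and is not computationally practical.
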